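\documentclass[aps,pra,amsmath,amssymb]{revtex4}

\newcommand{\lmin}{\lambda_{\rm min}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\F}{{}_2F_1}

\begin{document}

\title{Minimum Eigenvalue Distribution of an Entangled Random Pure State from a Scaling Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a uniformly random pure state, real or complex, of two subsystems of equal dimension $N\ge2$, the distribution of the minimum eigenvalue of the reduced density matrix is known exactly. A short derivation of it is given. In the complex case the distribution is a ratio of the volumes of two similar convex bodies. In the real case the formula for the volume of an ellipsoid replaces the determinant in the measure by a single matrix element. A rescaling then shows that the minimum eigenvalue is distributed as a product of two independent variables with elementary densities. The density, the moments and the large $N$ behavior of the average all follow. No joint density of eigenvalues, Laplace inversion or result on the smallest Wishart eigenvalue is used.
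\end{abstract}

\maketitle

\section{Introduction}

Random pure states are the usual benchmark for the entanglement of a bipartite quantum system. Complex states describe the generic situation, and real states describe systems with time-reversal symmetry. The entanglement of such a state is determined by the spectrum of the reduced density matrix $\rho$ of one subsystem. If this subsystem has dimension $N$, the minimum eigenvalue $\lmin$ of $\rho$ lies in $[0,1/N]$. It equals $1/N$ for a maximally entangled state, and it is small when one term of the Schmidt decomposition can be dropped at little cost.

For two subsystems of the same dimension $N$, Majumdar, Bohigas and Lakshminarayan~\cite{MBL} obtained the distribution of $\lmin$ and its moments. They thereby proved the conjecture of \v{Z}nidari\v{c}~\cite{Znd} that $\langle\lmin\rangle=1/N^3$ for complex states. As noted in~\cite{AV}, Edelman~\cite{Ed92} had found the same distributions in studying Demmel's condition number. The derivation in~\cite{MBL} starts from the joint density of the eigenvalues and removes the constraint $\Tr\rho=1$ by a Laplace transform. For real states it then quotes Edelman's law for the smallest eigenvalue of a Wishart matrix~\cite{Ed88}, which is the difficult step, and inverts the transform. The extensions to unequal dimensions in~\cite{CLZ,AV} follow the same plan.

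The Wishart step has since been shortened. Wirtz and Guhr~\cite{WG} shift the matrix and write an inverse power of a determinant as a Gaussian integral. The most economical treatment of the real square case that we know is due to H\"aggblom~\cite{Hag}, and it allows any covariance (a related identity appears in~\cite{HC}). It combines these two devices with the multivariate gamma integral and the matrix determinant lemma, and arrives at an average over a multivariate Cauchy law. To reach $\lmin$ from there, one must still impose the trace constraint and bring the result to hypergeometric form.

Here we work with matrices of unit trace throughout. We keep the shift, and we keep only the angular part of the Gaussian integral. Rotational invariance then reduces the integrand to a power of the one element $\rho_{11}$, and all the other elements scale out. No matrix integral is evaluated, no constraint has to be restored, and the normalization comes from one Beta integral.

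The results are the following. Both subsystems have dimension $N\ge2$, and the state is uniformly distributed on the real or complex unit sphere. We write $P_N(x)$ for the probability density function (pdf) of $\lmin$, which vanishes outside $0<x<1/N$, and $\mu_k(N)=\langle\lmin^k\rangle$ for $k\ge0$.

\vskip 0.2cm

$\bullet$ {\bf Complex case ($\beta=2$):} for $0<x<1/N$,
\begin{equation}
P_N(x)=N(N^2-1)(1-Nx)^{N^2-2},\qquad
\mu_k(N)=\frac{\Gamma(k+1)\,\Gamma(N^2)}{N^k\,\Gamma(N^2+k)} .
\label{complex}
\end{equation}
In particular $\mu_1(N)=1/N^3$.

\vskip 0.2cm

$\bullet$ {\bf Real case ($\beta=1$):} $\lmin$ has the same distribution as a product $UV$ of independent variables, where
\begin{equation}
U\sim{\rm Beta}\Big(\frac12,\frac{N^2-1}{2}\Big),\qquad
{\rm Prob}[V>v]=G(v)=\frac{(1-Nv)^{(N-1)/2}}{[1-(N-1)v]^{N/2}},\quad 0\le v\le\frac1N .
\label{product}
\end{equation}
Consequently, for $0<x<1/N$,
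\begin{equation}
P_N(x)=A_N\,x^{-N/2}(1-Nx)^{(N^2+N-4)/2}\;
\F\Big(\frac{N+2}{2},\frac{N-1}{2},\frac{N^2+N-2}{2},-\frac{1-Nx}{x}\Big),
\label{realpdf}
\end{equation}
with
\begin{equation}
A_N=\frac{N\,\Gamma(N)\,\Gamma(N^2/2)}{2^{N-1}\,\Gamma(N/2)\,\Gamma((N^2+N-2)/2)} .
\label{AN}
\end{equation}
The moments are
\begin{equation}
\mu_k(N)=\frac{\Gamma(N+1)\,\Gamma(N^2/2)\,\Gamma(k+2)\,\Gamma(k+1/2)}
{2^{N-1}\,\Gamma(N/2)\,\Gamma(k+N^2/2)\,\Gamma(k+(N+3)/2)}\;
\F\Big(k+2,k+\frac12,k+\frac{N+3}{2},1-N\Big),
\label{realmom}
\end{equation}
and the average satisfies
\begin{equation}
\lim_{N\to\infty}N^3\mu_1(N)=c=2\left[1-\sqrt{\frac{\pi e}{2}}\;{\rm erfc}(1/\sqrt2)\right]=0.688641\ldots
\label{const}
\end{equation}

\vskip 0.2cm

Equations (\ref{complex}) and (\ref{realpdf})--(\ref{const}) are the results of~\cite{MBL}. We have not seen the factorization (\ref{product}) stated before, although it can be read off from (\ref{realpdf}) with hindsight. The contribution of this paper is its direct proof, which is contained in Eqs.~(\ref{ellipsoid})--(\ref{dG}) below.

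Section II recalls the distribution of the matrix $\rho$. Complex states are treated in Section III and real states in Section IV, and Section V contains concluding remarks. Two appendices deal with the endpoints of the real pdf and with the limit (\ref{const}).

\section{The reduced density matrix of a random pure state}

Let $X$ be an $N\times N$ matrix of independent standard Gaussian variables, real ($\beta=1$) or complex ($\beta=2$). After normalization, the state $\sum_{i,\alpha}x_{i,\alpha}|i^A\rangle\otimes|\alpha^B\rangle$ is uniformly distributed on the unit sphere. Its reduced density matrix is
\begin{equation}
\rho=W/T,\qquad W=XX^\dagger,\qquad T=\Tr W .
\end{equation}
This is the ensemble of~\cite{ZS,MBL}. Let $\Omega$ be the set of positive definite matrices of unit trace, real symmetric or Hermitian according to the value of $\beta$. It is a bounded convex set of dimension $d=N-1+\beta N(N-1)/2$. We write $d\rho$ for Lebesgue measure on it.

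The only fact about random matrices that we need is Wishart's classical density~\cite{Muir,Good}, in the form
\begin{equation}
{\rm Prob}[d\rho]\propto(\det\rho)^{\beta/2-1}\,d\rho .
\label{measure}
\end{equation}
Here and below, $\propto$ hides a constant that depends only on $N$ and $\beta$.

For completeness we recall the standard invariance proof of (\ref{measure}). Let $\nu$ be the image of Lebesgue measure $dX$ under $X\mapsto W$. For an invertible matrix $h$, the map $X\mapsto hX$ acts as $W\mapsto hWh^\dagger$ and multiplies $\nu$ by $|\det h|^{\beta N}$. It multiplies $dW$ by $|\det h|^{\beta(N-1)+2}$. The latter is clear for diagonal and for unitary $h$, and so holds for all $h$ by the singular value decomposition. Thus $(\det W)^{-\beta N/2}d\nu$ and $(\det W)^{-\beta(N-1)/2-1}dW$ are both invariant under a transitive action on the positive definite matrices. Such a measure is unique up to a constant, so $d\nu\propto(\det W)^{\beta/2-1}dW$. Finally, $dW\propto T^d\,dT\,d\rho$ and the Gaussian weight depends only on $T$. Hence $\rho$ is independent of $T$ and has the law (\ref{measure}).

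Let $\Omega_x$ be the set of $\rho\in\Omega$ for which $\rho-xI$ is positive definite. It is empty for $x\ge1/N$. The quantity to be computed is
\begin{equation}
Q_N(x)={\rm Prob}[\lmin>x]\propto\int_{\Omega_x}(\det\rho)^{\beta/2-1}\,d\rho,\qquad 0\le x<1/N .
\label{Q}
\end{equation}
The constant is fixed by $Q_N(0)=1$, and $P_N=-dQ_N/dx$.

\section{Complex states}

For $\beta=2$ the measure (\ref{measure}) is uniform and $d=N^2-1$. The matrix $\rho-xI$ has trace $1-Nx$, so
\begin{equation}
\Omega_x=xI+(1-Nx)\,\Omega .
\end{equation}
Thus $\Omega_x$ is a copy of $\Omega$ shrunk by the factor $1-Nx$, and
\begin{equation}
Q_N(x)=(1-Nx)^{N^2-1}.
\end{equation}
Differentiation gives the pdf in (\ref{complex}). This is the geometric form of the eigenvalue shift used in~\cite{MBL}. The same similarity argument is applied to correlation matrices in~\cite{Hansen}.

\vskip 0.2cm

\noindent{\bf Moments:} With $B(a,b)=\Gamma(a)\Gamma(b)/\Gamma(a+b)$, the substitution $t=Nx$ gives $\mu_k(N)=(N^2-1)N^{-k}B(k+1,N^2-1)$. This is the second formula in (\ref{complex}).

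\section{Real states}

For $\beta=1$ the weight $(\det\rho)^{-1/2}$ stands in the way of the scaling argument. We first exchange it for a simpler weight.

The ellipsoid $\{y\in{\mathbb R}^N:y^T\rho\,y\le1\}$ has $(\det\rho)^{-1/2}$ times the volume of the unit ball. Its radius in the direction of a unit vector $n$ is $(n^T\rho\,n)^{-1/2}$. Computing its volume in polar coordinates gives the classical identity
\begin{equation}
(\det\rho)^{-1/2}=\int(n^T\rho\,n)^{-N/2}\,d\sigma(n),
\label{ellipsoid}
\end{equation}
where $\sigma$ is the uniform probability measure on the unit sphere. Insert this in (\ref{Q}) and integrate over $\rho$ first, which is allowed since the integrand is positive. Both $\Omega_x$ and $d\rho$ are invariant under $\rho\mapsto O^T\rho\,O$ for orthogonal $O$. The integral over $\rho$ is therefore the same for every $n$, and we may take $n=(1,0,\ldots,0)^T$:
\begin{equation}
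Q_N(x)\propto\int_{\Omega_x}\rho_{11}^{-N/2}\,d\rho .
\label{oneentry}
\end{equation}

It remains to find the volume of the slice of $\Omega_x$ on which $\rho_{11}$ is fixed. Put $u=\rho_{11}+(N-1)x$. Then
\begin{equation}
\rho-xI=\begin{pmatrix}u-Nx&w^T\\ w&C\end{pmatrix},\qquad \Tr C=1-u,
\end{equation}
and positivity requires $Nx<u<1$. The coordinates on the slice are the $N-1$ entries of $w$ and the $N(N-1)/2-1$ free entries of $C$. Rescale them by
\begin{equation}
w=\sqrt{(u-Nx)(1-u)}\;w',\qquad C=(1-u)\,C' .
\end{equation}
This amounts to multiplying $\left(\begin{smallmatrix}1&w'^T\\ w'&C'\end{smallmatrix}\right)$ on both sides by a positive diagonal matrix. So $\rho\in\Omega_x$ exactly when this last matrix is positive definite and $\Tr C'=1$. These conditions involve neither $u$ nor $x$. The volume of the slice is thus a constant times the Jacobian,
\begin{equation}
[(u-Nx)(1-u)]^{(N-1)/2}\,(1-u)^{N(N-1)/2-1}=(u-Nx)^{(N-1)/2}\,(1-u)^{(N^2-3)/2}.
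\end{equation}
Since $\rho_{11}=u-(N-1)x$, Eq.~(\ref{oneentry}) becomes
\begin{equation}
Q_N(x)=K\int_{Nx}^1\frac{(u-Nx)^{(N-1)/2}}{[u-(N-1)x]^{N/2}}\,(1-u)^{(N^2-3)/2}\,du
=\int_{Nx}^1 f(u)\,G(x/u)\,du .
\label{main}
\end{equation}
Here $f(u)=K\,u^{-1/2}(1-u)^{(N^2-3)/2}$, and $G$ is the function in (\ref{product}). Setting $x=0$ shows that $K=1/B\big(\tfrac12,\tfrac{N^2-1}{2}\big)$, so $f$ is the pdf of $U$. Moreover $G(0)=1$, $G(1/N)=0$ and
\begin{equation}
g(v)=-G'(v)=\frac{N(N-1)}{2}\;\frac{v\,(1-Nv)^{(N-3)/2}}{[1-(N-1)v]^{(N+2)/2}}>0,\qquad 0<v<1/N .
\label{dG}
\end{equation}
Hence $g$ is the pdf of a variable $V$. Taking $V$ independent of $U$, Eq.~(\ref{main}) reads $Q_N(x)={\rm Prob}[UV>x]$. This proves (\ref{product}).

\vskip 0.2cm

\noindent{\bf The pdf:} To put the result in hypergeometric notation we use Euler's integral and the duplication formula~\cite{AS},
\begin{equation}
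\int_0^1t^{b-1}(1-t)^{\gamma-b-1}(1-zt)^{-a}\,dt=B(b,\gamma-b)\,\F(a,b,\gamma,z),\qquad\gamma>b>0,\quad z<1,
\label{euler}
\end{equation}
\begin{equation}
\frac{\Gamma((N+1)/2)}{\sqrt\pi}=\frac{\Gamma(N)}{2^{N-1}\,\Gamma(N/2)} .
\label{dup}
\end{equation}
The pdf of the product $UV$ is
\begin{equation}
P_N(x)=\int_{Nx}^1f(u)\,g(x/u)\,\frac{du}{u}
=\frac{KN(N-1)}{2}\;x\int_{Nx}^1\frac{(u-Nx)^{(N-3)/2}\,(1-u)^{(N^2-3)/2}}{[u-(N-1)x]^{(N+2)/2}}\,du .
\end{equation}
The substitution $u=Nx+(1-Nx)t$ turns this into
\begin{equation}
P_N(x)=\frac{KN(N-1)}{2}\,x^{-N/2}(1-Nx)^{(N^2+N-4)/2}
\int_0^1t^{(N-3)/2}(1-t)^{(N^2-3)/2}\Big(1+\frac{1-Nx}{x}\,t\Big)^{-(N+2)/2}dt .
\end{equation}
By (\ref{euler}) this is (\ref{realpdf}), with the constant
\begin{equation}
\frac{KN(N-1)}{2}\,B\Big(\frac{N-1}{2},\frac{N^2-1}{2}\Big)
=\frac{N\,\Gamma((N+1)/2)\,\Gamma(N^2/2)}{\sqrt\pi\;\Gamma((N^2+N-2)/2)} .
\end{equation}
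By (\ref{dup}) the constant equals $A_N$.

\vskip 0.2cm

\noindent{\bf Moments:} Independence gives $\mu_k(N)=\langle U^k\rangle\langle V^k\rangle$. The first factor is a Beta integral,
\begin{equation}
\langle U^k\rangle=\frac{\Gamma(k+1/2)\,\Gamma(N^2/2)}{\sqrt\pi\;\Gamma(k+N^2/2)} .
\label{Umom}
\end{equation}
For the second, put $v=t/D$ with $D=1+(N-1)t$ and $0<t<1$. Then
\begin{equation}
1-(N-1)v=\frac1D,\qquad 1-Nv=\frac{1-t}{D},\qquad dv=\frac{dt}{D^2}.
\label{sub}
\end{equation}
Using (\ref{dG}) and (\ref{euler}) we get, for any $k>-2$,
\begin{eqnarray}
\langle V^k\rangle&=&\frac{N(N-1)}{2}\int_0^1t^{k+1}(1-t)^{(N-3)/2}\,[1+(N-1)t]^{-k-1/2}\,dt\nonumber\\
&=&\frac{N\,\Gamma((N+1)/2)\,\Gamma(k+2)}{\Gamma(k+(N+3)/2)}\;\F\Big(k+\frac12,k+2,k+\frac{N+3}{2},1-N\Big).
\label{Vmom}
\end{eqnarray}
Multiply (\ref{Umom}) by (\ref{Vmom}), apply (\ref{dup}), and recall that $\F$ is symmetric in its first two parameters. The result is (\ref{realmom}).

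For $k=1$ we have $\langle U\rangle=1/N^2$, so the average takes the simple form
\begin{equation}
\mu_1(N)=\frac1{N^2}\int_0^{1/N}G(v)\,dv .
\label{mean}
\end{equation}
For example, $\mu_1(2)=(4-\pi)/8$ and $\mu_1(3)=(2-\sqrt3)/9$, in agreement with~\cite{MBL}. The limit (\ref{const}) is deduced from (\ref{mean}) in Appendix B.

\section{Conclusion}

For two subsystems of equal dimension, the distribution of $\lmin$ follows from scaling the set of density matrices. The real case needs one more ingredient than the complex case, namely the volume of an ellipsoid.

Edelman's Wishart law, which was the input of~\cite{MBL}, now becomes a consequence. For real $X$ the trace $T$ is a $\chi^2$ variable with $N^2$ degrees of freedom, independent of $\rho$. The product of $T$ with an independent copy of $U$ is a $\chi^2$ variable with one degree of freedom. The smallest eigenvalue $T\lmin$ of $W$ is therefore distributed as $\xi^2V$, where $\xi$ is a standard Gaussian variable independent of $V$. Putting $1/v=N+r$ in (\ref{dG}) gives its pdf at $y>0$ as
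\begin{equation}
\frac{N(N-1)}{2\sqrt{2\pi y}}\;e^{-Ny/2}\int_0^\infty e^{-yr/2}\,r^{(N-3)/2}\,(1+r)^{-(N+2)/2}\,dr .
\end{equation}
This is the formula of~\cite{Ed88}, with the confluent hypergeometric function written as an integral.

The argument for real states relies on the exponent $-1/2$ in (\ref{ellipsoid}). We have not treated unequal dimensions, for which the reader may consult~\cite{CLZ,AV}.

\appendix

\section{The real pdf near its endpoints}

Since $\F(a,b,\gamma,0)=1$, Eq.~(\ref{realpdf}) gives
\begin{equation}
P_N(x)\sim A_N\,N^{N/2}\,(1-Nx)^{(N^2+N-4)/2}\qquad{\rm as}\quad x\to1/N .
\label{upper}
\end{equation}
At the other end, write the pdf of $UV$ as an integral over $v$:
\begin{equation}
P_N(x)=\int_x^{1/N}f(x/v)\,g(v)\,\frac{dv}{v}
=\frac{K}{\sqrt x}\int_x^{1/N}v^{-1/2}\,(1-x/v)^{(N^2-3)/2}\,g(v)\,dv .
\end{equation}
As $x\to0$, the last integral tends to $\langle V^{-1/2}\rangle$ by monotone convergence. By (\ref{Vmom}) this limit is $\sqrt\pi\,\Gamma((N+1)/2)/\Gamma(N/2)$. Hence
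\begin{equation}
P_N(x)\sim\frac{\Gamma((N+1)/2)\,\Gamma(N^2/2)}{\Gamma(N/2)\,\Gamma((N^2-1)/2)}\;x^{-1/2}\qquad{\rm as}\quad x\to0 .
\label{lower}
\end{equation}

The prefactors printed in the arXiv version of~\cite{MBL} contain two misprints: $N^{-N/2}$ in place of $N^{N/2}$ in (\ref{upper}), and $\Gamma((N-1)/2)$ in place of $\Gamma((N^2-1)/2)$ in (\ref{lower}). The forms above agree with the exact expression $P_2(x)=(1-2x)/\sqrt{x(1-x)}$.

\section{The real average for large $N$}

Make the substitution (\ref{sub}) in (\ref{mean}). It gives $G=(1-t)^{(N-1)/2}D^{1/2}$. With $\tau=(N-1)t$ we obtain
\begin{equation}
N^3\mu_1(N)=\frac{N}{N-1}\int_0^{N-1}\Big(1-\frac{\tau}{N-1}\Big)^{(N-1)/2}\frac{d\tau}{(1+\tau)^{3/2}} .
\end{equation}
The integrand is at most $(1+\tau)^{-3/2}$, so dominated convergence applies. Integrating the limit by parts and then setting $1+\tau=2q^2$, we find
\begin{equation}
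\lim_{N\to\infty}N^3\mu_1(N)=\int_0^\infty\frac{e^{-\tau/2}\,d\tau}{(1+\tau)^{3/2}}
=2-\int_0^\infty\frac{e^{-\tau/2}\,d\tau}{(1+\tau)^{1/2}}
=2-2\sqrt{2e}\int_{1/\sqrt2}^\infty e^{-q^2}\,dq .
\end{equation}
Since ${\rm erfc}(z)=\frac{2}{\sqrt\pi}\int_z^\infty e^{-q^2}dq$, this is the constant $c$ of (\ref{const}).

\end{document}
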